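# Asymptotically Tight Density Conditions for Multichannel Scheduling under Bounded Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $q$ constrained control loops that share $m$ interchangeable channels and must each be updated within a safe time interval. Whole slots may be lost, subject to sliding-window budgets, and deliveries are acknowledged. Bahraini, Zanon, Falcone and Colombo state that this problem is equivalent to a lossless one with shortened intervals. We show that their condition is not necessary: in the worst case it asks for $(1-o(1))\ln q$ times the channels needed, and this factor is tight. We replace it with conditions on a *causal density* $\rho^*$, the least capacity of a fractional feedback policy. The condition $\rho^*\le m$ is necessary, and $\rho^*\le m-4\sqrt m$ is sufficient. For fixed $\varepsilon>0$, we approximate $\rho^*$ within a factor $1+\varepsilon$, and construct a corresponding policy, in time quasi-polynomial in $q$ and the longest interval. An explicit online rule is feasible whenever $m\ge 6.3\rho^*$.

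## I. Introduction

Reachability analysis determines how long a constrained system can run in open loop without leaving an invariant set. In a networked control system (NCS), this *safe time interval* is a recurring deadline for the communication scheduler.

Without losses, meeting these deadlines is the *pinwheel problem* (PP) on one channel and the *windows scheduling problem* (WSP) on several. Both are governed by the *density*, the sum of the reciprocals of the intervals. Bahraini, Zanon, Falcone and Colombo [1] used this connection and showed that density $3m/4$ suffices on $m$ channels. Kawamura's theorem [2] raises this to $5m/6$. Sharper bounds hold for many channels [3] and for one channel with long intervals [4], [5]. Exact decision is PSPACE-complete [6].

Less is known when packets are lost. Sliding-window loss budgets are studied as weakly hard constraints [7]. Scheduling under random loss has been treated with stability as the objective [8]. Zhang and Mo [9] use fractional actions for hard age deadlines and point out that a safe fractional action need not have a safe integral counterpart.

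The closest result is [1, Theorem 11]. It subtracts each loss budget $n_i$ from the safe time interval $\alpha_i$, and states that the lossy problem is feasible if and only if the lossless problem with intervals $\beta_i=\alpha_i-n_i$ is. Every design obtained this way needs at least $\rho_\beta=\sum_i1/\beta_i$ channels, whichever lossless scheduler it uses.

This paper removes that barrier. Let $m^*$ be the least number of channels for which some policy using acknowledgments is feasible. In the loss model of [1], we prove the following.

- The stated equivalence holds when the budgets are affine in the $\beta_i$ (Proposition 1), but fails in general. The worst ratio $\rho_\beta/m^*$ is $(1+o(1))\ln q$ (Theorem 3).
- The causal density satisfies $\rho^*\le m^*\le\rho^*+4\sqrt{\rho^*}+17$, with a smaller gap when all $\beta_i$ are large (Theorem 4). This is our main result.
- A feasible policy with $(1+\varepsilon)m^*+O(\sqrt{m^*})$ channels can be computed in time quasi-polynomial in $q$ and $\max_i\alpha_i$, for fixed $\varepsilon$ (Theorem 5).
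- An online rule with no precomputation needs at most $\lceil6.3\,m^*\rceil$ channels (Theorem 6).

The guaranteed ratio to the optimum thus falls from about $\ln q$ to a constant, and to $1+o(1)$ as $m^*$ grows. We do not improve the known lossless bounds.

Section II states the problem and Section III gives the background. Sections IV and V contain the offline design and the online rule. Section VI gives examples.

## II. Problem statement

### A. Problem Formulation

Agent $i\in\{1,\dots,q\}$ has a robust invariant set $\mathcal S_i$ and a safe time interval $\alpha_i$. From any state in $\mathcal S_i$, one connected step followed by at most $\alpha_i-1$ disconnected steps keeps the state in $\mathcal S_i$. All agents start in their sets and are connected at slot $0$. We number them so that $\alpha_1\le\dots\le\alpha_q$.

Slot $t\ge1$ is a *loss* if $\nu(t)=1$ and a *success* if $\nu(t)=0$. As in [1], a loss erases everything sent in that slot. An *$a$-window* is a set of $a$ consecutive positive slots.

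**Assumption 1.** For each $i$, every $\alpha_i$-window contains at most $n_i$ losses, where $0\le n_i<\alpha_i$.

Sequences satisfying Assumption 1 are *admissible*. Put $\beta_i=\alpha_i-n_i$. We take the budgets to be *tight*, meaning that each $n_i$ is attained by some admissible sequence. Lowering a budget to its largest attained value leaves the admissible sequences unchanged and can only help the test of [1]. Then $\beta_i$ is the least possible number of successes in an $\alpha_i$-window, so $\beta_1\le\dots\le\beta_q$.

A *policy* chooses a set $C(t)$ from a given family of connection patterns, as a function of $\nu(1),\dots,\nu(t-1)$. Agent $i$ is *updated* at $t$ if $i\in C(t)$ and $\nu(t)=0$.

**Problem 1.** Find a policy that updates every agent $i$ in every $\alpha_i$-window, for every admissible sequence.

Such a policy is *feasible*, and it keeps every agent in its invariant set. All necessity statements below refer to this update requirement. Except in Theorem 2 and Proposition 1, the patterns are all sets of at most $m$ agents.

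### B. The Causal Density

**Definition 1.** A *fractional policy of capacity $\rho$* chooses shares $x_i(t)\ge0$, as functions of $\nu(1),\dots,\nu(t-1)$. For every admissible sequence it must satisfy $\sum_ix_i(t)\le\rho$ at all times, and

$$X_i(W):=\sum_{t\in W}(1-\nu(t))\,x_i(t)\ge1\quad\text{for every $i$ and every $\alpha_i$-window }W.\tag{1}$$

The *causal density* $\rho^*$ is the least capacity of a fractional policy.

The minimum exists by compactness, since shares can be truncated at $1$ and all constraints are closed. We will often use that (1) gives $X_k(W)\ge1$ for every $\alpha_i$-window $W$ and every $k\le i$.

## III. Mathematical background

### A. The Pinwheel and Windows Scheduling Problems

The following results are used only for comparison.

**Theorem 1 (Known conditions).** Consider a lossless instance of density $\rho=\sum_i1/\alpha_i$.

1. If $\rho>m$, it is infeasible.
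2. If $\rho\le5m/6$, it is feasible ([2, Theorem 1] with [1, Theorem 8]).
3. It is feasible on $\rho+O(\log(2+\rho))$ channels [3].
4. For an absolute constant $C$ and all large $\alpha_1$, it is feasible on one channel if $\rho\le1-C(\log\alpha_1)^3/\alpha_1$ [5].

### B. Packet Losses

A *shifted schedule* follows a fixed sequence of patterns and repeats the current pattern after a loss.

**Theorem 2 (Sufficiency part of [1, Theorem 11]).** For any family of patterns, a feasible lossless schedule for $\{\beta_i\}$ gives a shifted schedule that solves Problem 1.

Indeed, every $\alpha_i$-window delivers at least $\beta_i$ consecutive patterns of the schedule. We next compare the two densities. Write $H_q=\sum_{r\le q}1/r$.

**Lemma 1.** We have $\rho^*\le m^*$, $\ \beta_r\ge r/\rho^*$ for all $r$, and

$$\sum_i1/\alpha_i\le\rho^*\le\rho_\beta\le H_q\,\rho^*.$$

*Proof.* A feasible policy is a fractional policy with shares in $\{0,1\}$, so $\rho^*\le m^*$. Some admissible sequence has an $\alpha_r$-window with exactly $\beta_r$ successes. Agents $1,\dots,r$ each receive at least $1$ there, so $r\le\rho^*\beta_r$. Summing $1/\beta_r\le\rho^*/r$ gives $\rho_\beta\le H_q\rho^*$. The constant shares $x_i=1/\beta_i$ satisfy (1), so $\rho^*\le\rho_\beta$. Averaging (1) along the sequence without losses gives $\sum_i1/\alpha_i\le\rho^*$. ∎

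In particular, $\rho^*$ is the usual density when there are no losses.

Let the *gap* $g_u$ be the number of losses immediately preceding the $u$-th success.

**Lemma 2.** A sequence with infinitely many successes is admissible if and only if, for each $j$, any $\beta_j$ consecutive gaps sum to at most $n_j$.

*Proof.* An $\alpha_j$-window with more than $n_j$ losses has at most $\beta_j-1$ successes, so its losses lie in $\beta_j$ consecutive gaps. Conversely, suppose that $\beta_j$ consecutive gaps contain more than $n_j$ losses. The first $n_j+1$ of these span at most $(n_j+1)+(\beta_j-1)=\alpha_j$ slots. ∎

## IV. Main results: offline design

We first examine the converse of Theorem 2. We then prove the density condition and show how to evaluate it.

### A. Limits of the Lossless Reduction

The necessity argument in [1] appends $n_i$ consecutive losses to a run of the schedule. Such a burst may violate the budget of another agent. The conclusion can be recovered under an additional hypothesis.

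**Proposition 1 (Affine budgets).** Suppose that there are reals $\mu,\sigma\ge0$ with

$$\sigma\le n_i-\mu\beta_i\le\sigma+\mu\quad\text{for all }i.\tag{2}$$

Then $\rho^*=\rho_\beta$, and the converse of Theorem 2 holds for every family of patterns: if Problem 1 is feasible, so is the lossless instance $\{\beta_i\}$.

*Proof.* Take the base sequence $g_u=\lfloor\mu u\rfloor-\lfloor\mu(u-1)\rfloor$. It is admissible because $\lceil\mu\beta_j\rceil\le n_j$.

Fix $i$ and $v\ge0$, and put $u=v+\beta_i$. Keep $g_1,\dots,g_u$, choose $g_{u+1}\ge0$ so that $g_{v+1}+\dots+g_{u+1}=n_i$, and set all later gaps to zero. For any $j$, let $w=u+1-\beta_j$. The gaps with indices in $(w,u+1]$ sum to at most

$$n_i+\lfloor\mu v\rfloor-\lfloor\mu w\rfloor\le n_i+\lceil\mu(\beta_j-\beta_i-1)\rceil\le n_j,$$

by (2). Earlier blocks are unchanged, and later blocks have no larger sum. By Lemma 2 the modified sequence is admissible.

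In this sequence, the $\alpha_i$ slots after success $v$ (after slot $0$ if $v=0$) contain only successes $v+1,\dots,u$. A policy makes the same decisions at these successes as on the base sequence. Hence, on the base sequence, a feasible policy updates $i$ in any $\beta_i$ consecutive successes. Its patterns at the successes form a lossless schedule for $\{\beta_i\}$.

Likewise, a fractional policy gives $i$ at least $1$ in any $\beta_i$ consecutive successes of the base sequence. Averaging gives $\rho^*\ge\rho_\beta$. ∎

Without (2), the factor $H_q$ of Lemma 1 can be nearly attained.

**Theorem 3.** For all integers $q\ge3$ and $2\le c\le q$, there is an instance with tight budgets and $m^*=1$ in which

$$\beta_r=\max\Big\{c,\Big\lceil\frac{rc}{c-1}\Big\rceil\Big\}\quad(r<q).\tag{3}$$

Consequently, the supremum of $\rho_\beta/m^*$ over instances with $q$ agents lies between $H_q-\ln\ln q-O(1)$ and $H_q$.

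*Proof.* Put $B=6q$ and $D_r=9q\,2^{q-r}$ for $r<q$. Define

$$\alpha_q=4D_1,\qquad\beta_q=3B,\qquad\alpha_r=\alpha_q-D_r\quad(r<q),$$

and $n_r=\alpha_r-\beta_r$. Then $\alpha_r-\alpha_{r-1}=D_r$ for $2\le r<q$, and every $D_r$ is at least $\beta_q$.

*Tightness.* Set $\alpha_0=\beta_0=0$. Take as successes the last $\beta_r-\beta_{r-1}$ slots of each interval $(\alpha_{r-1},\alpha_r]$, and all slots after $\alpha_q$. The first $\alpha_r$ slots contain exactly $\beta_r$ successes.

To see that this sequence is admissible, consider a window $(s,s+\alpha_r]$. If $s\le\alpha_1-\beta_1$, it contains the first $\beta_r$ successes. Otherwise it ends after $2\alpha_1-\beta_1\ge\alpha_q+D_1$, so its last $D_1$ slots are successes.

*The policy.* For the tests below, count slots $t\le0$ as successes. This preserves all budgets. Agent $r\in\{2,\dots,q-1\}$ issues a *request* at the start of slot $t\ge1$ if all of the following hold:

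- (a) $[t-D_r,t)$ contains fewer than $B$ successes;
- (b) $[t-2D_r,t-D_r)$ contains more than $2B$ successes;
- (c) $r$ issued no request in $[t-D_r,t)$.

Every $c$-th success is reserved for agent $1$. The other successes are *free*. A free success serves the pending request of smallest index. If none is pending, it advances a round robin over agents $2,\dots,q$. This is a policy, since the scheduler always knows the number of the next success.

Any $L$ consecutive successes include at least $\lfloor L(c-1)/c\rfloor$ free ones. Thus $B$ successes include at least $3q$ free ones, and $\beta_{r-1}$ successes include at least $r-1$.

*Requests are served quickly.* Let $t<t'$ be consecutive requests of $r$. By (c), $t'-t>D_r$. By (b) at $t'$, the interval $[t-D_r,t')$ has more than $2B$ successes. By (a) at $t$, more than $B$ of them lie in $[t,t')$. Requests of one agent are therefore at least $3q$ free successes apart.

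We claim that a request of $r$ is served within $r-1$ free successes. Assume this for agents $2,\dots,r-1$. Then each of them has its requests served more than $2q$ free successes apart. Together they take at most $r-2$ of any $r-1$ consecutive free successes, which proves the claim for $r$.

*Feasibility.* Agent $1$ is updated in time because $\beta_1\ge c$.

A window with at least $B$ successes contains $2q$ consecutive free successes. At most $q-2$ of these serve requests, so the round robin updates all of $2,\dots,q$. This covers every $\alpha_q$-window.

It remains to consider a window $W=[s,s+\alpha_r)$ with $2\le r<q$ and fewer than $B$ successes. The interval $[s-D_r,s+\alpha_r)$ has length $\alpha_q$, so $[s-D_r,s)$ has more than $2B$ successes. Thus (a) and (b) hold at $s+D_r$, and $r$ issues a request at some $t\in[s,s+D_r]$. The window $[t,t+\alpha_{r-1})$ lies in $W$ and contains at least $\beta_{r-1}$ successes. The request is therefore served in $W$.

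*The ratio.* For $c\le r<q$ we have $\beta_r\le(r+1)c/(c-1)$. Hence $\rho_\beta\ge(1-1/c)(H_q-H_c)$. Taking $c=\lceil\ln q\rceil$ gives the lower bound, and Lemma 1 gives the upper bound. ∎

### B. Schedulability in the $m$-Channel Case

Define

$$\lambda=\frac{4+\lceil\log_2\beta_1\rceil}{\beta_1}\le4 .$$

**Theorem 4 (Density conditions under packet losses).** Under Assumption 1:

1. if $\rho^*>m$, Problem 1 is infeasible on $m$ channels;
2. if $\rho^*\le m-2\sqrt{\lambda m}$, Problem 1 is feasible on $m$ channels.

In particular,

$$\rho^*\le m^*\le\big\lceil\rho^*+2\sqrt{\lambda\rho^*}+4\lambda\big\rceil.\tag{4}$$

The proof rounds a fractional policy online. Each group of agents is paid with the shares of the preceding group, an idea taken from grouping in bin packing [10], [11]. Converting credit into service with bounded backlog is the theme of the chairman assignment problem [12] and of cup games [13]. Here the groups grow at the rate needed to absorb the backlog, so the bound does not depend on $q$.

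*Proof.* Part 1 is in Lemma 1. For part 2, let $x$ be any fractional policy of capacity $\rho\le m-2\sqrt{\lambda m}$. Put

$$h=\lceil\log_2\beta_1\rceil,\quad P=\big\lfloor\sqrt{m/\lambda}\big\rfloor,\quad E=\lceil P/2^h\rceil,\quad N=P(h+3).$$

Since $\rho>0$, we have $m>4\lambda$ and $P\ge2$.

*Groups and credits.* Split the agents, in order, into groups $G_0,G_1,\dots$ with $|G_k|=N+k+1$. The last group may be smaller. In slot $t$ the groups receive credits

$$y_0=\frac{(P+1)(h+3)}{\beta_1},\qquad y_k(t)=\Big(1+\frac1P\Big)\sum_{i\in G_{k-1}}x_i(t)\quad(k\ge1).$$

We have $2\sqrt{\lambda m}\ge m/(P+1)+P\lambda$ and $E-1<P/\beta_1$. So the total credit in a slot is at most

$$\Big(1+\frac1P\Big)\Big(\rho+\frac{P(h+3)}{\beta_1}\Big)\le m-\frac{P+1}{\beta_1}\le m-E+1.\tag{5}$$

*Trees.* Form $E$ rooted binary trees. Each has a path $v_0,v_1,\dots$ starting at the root, and each $v_j$ has a second child that is the root of a complete binary tree of height $h$. For every $j\ge0$, the forest has $E2^h\ge P$ leaves of depth $h+1+j$. Place the groups on distinct leaves, with $G_k$ at depth

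$$d_k=h+1+\lfloor k/P\rfloor.$$

Delete all nodes whose subtree contains no group.

*The policy.* Service is issued in *tokens*. The *backlog* of a node is the credit received so far by the groups in its subtree, minus the number of tokens they have received. In each slot:

1. Add the credits.
2. While a root has backlog at least $1$, send one token down from it, always to a child of largest backlog.
3. For each token that reaches $G_k$, connect the next member of $G_k$ in cyclic order.
4. If the slot is reported lost, undo all its changes to the backlogs and cyclic orders.

Each root starts a slot with backlog in $[0,1)$. By (5), fewer than $(m-E+1)+E$ tokens are sent. Thus at most $m$ agents are connected.

*Backlogs.* The backlog of an internal node is the sum of those of its children. A token therefore enters only nodes of positive backlog, and all backlogs stay above $-1$. It follows that a child's backlog is less than its parent's plus $1$. Between slots, a node of depth $d$ thus has backlog in $(-1,d+1)$.

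Consequently, over the successes of any window,

$$\text{tokens of }G_k\ >\ \text{credit of }G_k-(d_k+2).\tag{6}$$

*Feasibility.* Let $r\in G_k$ and let $W$ be an $\alpha_r$-window. If $k\ge1$, each of the $N+k$ agents $i\in G_{k-1}$ has $X_i(W)\ge1$. So the credit of $G_k$ in $W$ is at least

$$(1+1/P)(N+k)=N+k+h+3+k/P\ge N+k+d_k+2.$$

If $k=0$, the credit is at least $\beta_1y_0=N+d_0+2$. In both cases, (6) gives at least $N+k+1$ tokens. Every member of $G_k$ is updated in $W$, which proves part 2.

Finally, the condition $\rho\le m-2\sqrt{\lambda m}$ is equivalent to $m\ge\rho+2\lambda+2\sqrt{\lambda(\rho+\lambda)}$. The right side is at most $\rho+2\sqrt{\lambda\rho}+4\lambda$, which gives (4). ∎

**Remark 1.** If $m\ge144\lambda$, part 2 accepts every instance with $\rho_\beta\le5m/6$. It also accepts instances with $\rho_\beta$ far above $m$. For example, taking $M$ copies of each agent in Theorem 3 gives $\rho^*\le M$ and multiplies $\rho_\beta$ by $M$. When (2) holds, the lossless bounds of Theorem 1 apply to $\rho^*=\rho_\beta$ and can be sharper.

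### C. Computing the Causal Density

A direct solution of Problem 1 stores the age of every agent and the recent loss history. Its state space is exponential. Both parts can be compressed at a small cost in capacity.

**Theorem 5.** For $0<\varepsilon\le1$, one can compute a number $\hat\rho$ with $\rho^*\le\hat\rho\le(1+\varepsilon)\rho^*$, and a finite-state fractional policy of capacity $\hat\rho$, in time

$$\exp\!\big(O(\varepsilon^{-2}\log^2(2q\alpha_q))\big).$$

The construction of Theorem 4 turns it into a feasible policy on $\lceil\hat\rho+2\sqrt{\lambda\hat\rho}+4\lambda\rceil\le(1+\varepsilon)m^*+O(\sqrt{m^*})$ channels.

*Proof.* Let $P=\lceil6/\varepsilon\rceil$, $\theta=1+1/P$ and $\alpha=\alpha_q$.

*Step 1: a coarser loss model.* We use checkpoints in the manner of exponential histograms [14]. Let $h_j$ be the largest power of two not exceeding $\max\{1,\beta_j/(P+1)\}$. Call a sequence *coarsely admissible* if

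$$g_{v+1}+\dots+g_{v+\beta_j}\le n_j\quad\text{for all $j$ and all multiples $v\ge0$ of }h_j.\tag{7}$$

Every admissible sequence has this property. Also, (7) implies that any $\beta_j-h_j+1$ consecutive gaps sum to at most $n_j$.

Since $\beta_j<2(P+1)h_j$, condition (7) can be monitored by a small automaton. It stores the number of successes modulo $2^{\lfloor\log_2\alpha\rfloor}$. For each power of two $h\le\alpha$, it also stores the number of losses since each of the latest $2P+2$ successes whose number is a multiple of $h$. Slot $0$ counts as success number $0$, and the counts are capped at $\alpha$. This requires $(2\alpha)^{O(P\log2\alpha)}$ states.

We claim that capacity $\theta\rho^*$ suffices against all coarsely admissible sequences. Given such a sequence $\nu$ and $p\in\{1,\dots,P\}$, form $\nu^p$ by inserting an extra success after each success whose number is congruent to $p$ modulo $P$. This inserts a zero at every $(P+1)$-th position of the gap sequence. Any $\beta_j$ consecutive gaps of $\nu^p$ include at least $\lfloor\beta_j/(P+1)\rfloor\ge h_j-1$ inserted zeros. By Lemma 2, $\nu^p$ is admissible.

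Run $P$ copies of an optimal fractional policy, copy $p$ on $\nu^p$, each with weight $1/P$. If a success in the current slot would be doubled for copy $p$, that copy contributes its shares for both successes. These shares are determined by the past. Exactly one copy contributes twice, so the capacity is $\theta\rho^*$. An $\alpha_i$-window of $\nu$ corresponds to at least $\alpha_i$ consecutive slots of each $\nu^p$, so (1) holds. This proves the claim. Call the resulting policy $x$.

*Step 2: few distinct intervals.* Let $f(r)$ be the largest integer of the form $\lceil\theta^k\rceil$, $k\ge0$, that is at most $r$. Then $\lceil r/\theta\rceil\le f(r)\le r$. Define

$$x'_r(t)=\theta\int_{(r-1)/\theta}^{r/\theta}x_{\lceil s\rceil}(t)\,ds.$$

This is a convex combination of shares of agents with index at most $f(r)$. So $x'$ gives agent $r$ at least $1$ in every $\alpha_{f(r)}$-window, and its capacity is at most $\theta^2\rho^*$.

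The values of $f$ divide the agents into $K=O(P\log2q)$ classes. Let $N_k$ be the size of class $k$, and let $a_k$ be its common value of $\alpha_{f(r)}$.

*Step 3: a finite game.* Put $\eta=1/(PK\alpha)$ and fix a multiple $R$ of $\eta$. In each slot the scheduler chooses nonnegative multiples $y_1,\dots,y_K$ of $\eta$ with sum at most $R$. The channel then chooses $\nu(t)$ subject to (7). Class $k$ earns a *mark* whenever its delivered total reaches a new positive multiple of $N_k/P$. The scheduler wins if, for every $k$, each $a_k$-window contains at least $P$ marks of class $k$.

A winning strategy delivers more than $(P-1)N_k/P$ to class $k$ in each $a_k$-window. Giving each member the share $Py_k/((P-1)N_k)$ yields a fractional policy of capacity $RP/(P-1)$.

Conversely, round the class totals of $x'$ up to multiples of $\eta$. This delivers at least $N_k$, and hence at least $P$ marks, in each $a_k$-window. Since $\rho^*\ge1/\alpha$, the least winning $R$ satisfies

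$$R\le\theta^2\rho^*+K\eta\le(\theta^2+1/P)\rho^*.$$

For this $R$, put $\hat\rho=RP/(P-1)$. As $P\ge6$, we obtain $\rho^*\le\hat\rho\le(1+5/P)\rho^*$.

A position of the game consists of the automaton state and, for each class, the ages of its last $P$ marks and its total modulo $N_k/P$. Initially each class has $P$ fictitious marks at slot $0$. Each class contributes at most $(\alpha+1)^PqK\alpha$ possibilities. Only $R\le2q$ needs to be tried, and there are at most $(2q/\eta+1)^K$ moves. A finite safety game is solved in time polynomial in its size by repeatedly deleting losing positions. This gives the stated running time. ∎

## V. Main results: online scheduling

We now give a rule that needs no offline computation. Let $\tau_r$ be the latest update of agent $r$ before slot $t$, initially $0$.

**Definition 2 (Guaranteed residual).** The residual $\ell_r(t)$ is the least number of successes in $(t,\tau_r+\alpha_r]$ over all admissible sequences that agree with the observed history and have $\nu(t)=0$.

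All residuals can be read from a single continuation. Let $\Lambda(s)$ count the losses up to slot $s$, with $\Lambda(s)=0$ for $s\le0$. For $s>t$, set

$$\Lambda(s)=\min\Big\{\Lambda(s-1)+1,\ \min_j\big(\Lambda(s-\alpha_j)+n_j\big)\Big\}.\tag{8}$$

The increments are $0$ or $1$, because $\Lambda(s-1)\le\Lambda(s-1-\alpha_j)+n_j\le\Lambda(s-\alpha_j)+n_j$. So (8) defines an admissible continuation. By induction on $s$, no admissible continuation has more losses up to any slot. The residuals therefore take $O(q\alpha_q)$ operations per slot.

> **Algorithm 1** (at each slot $t$)
>
> 1. Compute the residuals using (8).
> 2. Call agent $r$ *urgent* if $m\,\ell_r(t)\le2.1\,r$.
> 3. Connect the $m$ urgent agents of smallest index, or all urgent agents if there are fewer.
> 4. If the slot is acknowledged, set $\tau_r=t$ for the connected agents.

**Theorem 6.** Under Assumption 1, Algorithm 1 is feasible whenever $m\ge6.3\rho^*$. In particular, it is feasible on $\lceil6.3\,m^*\rceil$ channels.

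*Proof.* We bound the interference before a missed deadline, as is usual in fixed-priority scheduling [15]. Put $\rho=m/6.3$ and fix a fractional policy $x$ of capacity $\rho$. Agent $r$ is urgent exactly when $\ell_r(t)\le r/(3\rho)$.

Suppose that, on an admissible sequence $\nu$, agent $r$ is updated at $\tau\ge0$ but not in $(\tau,\tau+\alpha_r]$. Let $j=\lfloor r/(3\rho)\rfloor+1$. By Lemma 1 this window has at least $r/\rho$ successes, hence at least $j$. Let $J$ be the set of its last $j$ successes.

At each $t\in J$ we have $\ell_r(t)\le j-1$, so $r$ is urgent. Since $r$ is not connected, $J$ contains $mj$ updates of agents $i<r$. Fewer than $r$ of these are the first update of an agent in $J$, and $r<3\rho j$. Call the others *repeats*.

*Each repeat forces fractional service.* Let $w_{ik}$ be the length of $(k-1,k]\cap(i/3,i]$. Then $0\le w_{ik}\le1$, $w_{ik}=0$ for $k>i$, and $\sum_kw_{ik}=2i/3$.

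Let $s<t$ be consecutive updates of $i$ in $J$. Since $i$ is urgent at $t$, some admissible sequence agrees with $\nu$ through $t$ and has at most $i/(3\rho)$ successes in $(t,s+\alpha_i]$. On that sequence, (1) gives

$$\sum_kw_{ik}X_k\big((s,s+\alpha_i]\big)\ge2i/3.$$

The slots after $t$ contribute at most $i/3$. Therefore

$$\sum_kw_{ik}X_k\big((s,t]\big)\ge i/3.\tag{9}$$

Because $x$ depends only on the past, (9) also holds on $\nu$.

*Counting repeats.* For a fixed $i$, these intervals $(s,t]$ are disjoint and their successes lie in $J$. By (9), the total number of repeats is at most

$$3\sum_kX_k(J)\sum_i\frac{w_{ik}}i.$$

For fixed $k$, only $k\le i\le3k-1$ contribute, and $w_{3k-2,k}+w_{3k-1,k}=1$. By convexity of $1/y$,

$$\sum_i\frac{w_{ik}}i\le\sum_{i=k}^{3k-2}\frac1i\le\int_{k-1/2}^{3k-3/2}\frac{dy}y=\ln3.$$

Also $\sum_kX_k(J)\le\rho j$. Adding first updates and repeats, we get

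$$mj<(3+3\ln3)\rho j<6.3\rho j=mj,$$

a contradiction. ∎

## VI. Numerical results

The following values come directly from the formulas above.

**Example 1 (Failure of the converse of Theorem 2).** Theorem 3 with $q=5$ and $c=2$ gives this instance.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha_i$ | 2160 | 2520 | 2700 | 2790 | 2880 |
| $n_i$ | 2158 | 2516 | 2694 | 2782 | 2790 |
| $\beta_i$ | 2 | 4 | 6 | 8 | 90 |

All budgets are tight, and $\rho_\beta=379/360>1$. The test of [1] therefore rejects a single channel, although the policy of Theorem 3 is feasible on one.

The losses in this example are heavy. Large savings require this, since Lemma 1 gives $\rho_\beta/\rho^*\le\max_i\alpha_i/\beta_i$.

**Example 2 (Width of the undecided range).** For $m=8$ and $\beta_1=1024$, we have $2\sqrt{\lambda m}<0.67$. Every such instance with $\rho^*\le7.33$ is feasible, and every one with $\rho^*>8$ is infeasible. This holds for any number of agents and any budgets.

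## VII. Conclusions

Under sliding-window loss budgets with acknowledgments, shortening each safe time interval by its budget is safe, but it can cost a factor of about $\ln q$ in channels. The causal density determines the number of interchangeable channels needed up to an additive square-root term. It can be approximated in quasi-polynomial time for intervals given in unary, and a simple priority rule comes within a constant factor of the optimum.

We do not know whether the square-root term can be lowered to the logarithmic term known without losses, or whether $\rho^*$ has a polynomial-time approximation scheme. General connection patterns with non-affine budgets, and losses that affect channels separately, also remain open.
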